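# Active Risk Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model has to be evaluated again whenever its input distribution drifts or the model is replaced. Earlier labels can be reused, but they were chosen without knowing what would be asked later. We determine what this lack of foresight costs, for arbitrary sequences of models and test distributions on a pool with binary labels. When accuracy is measured by the variance of an importance sampler, a square-root rule needs at most twice the labels of the best design in hindsight, and the factor two is optimal. We then compete with all procedures that know the entire sequence, query adaptively, and use any estimator. If such a procedure attains error $\varepsilon$ in each round with $N$ labels, an online monitor attains error $O(\varepsilon)$ with $N$ labels. Our main result concerns the largest error over the whole lifetime of the system. For this criterion an online monitor attains $\varepsilon(\log N)^{1+o(1)}$, and no online monitor can guarantee better than order $\varepsilon\log N/\log\log N$. The upper bounds depend neither on the number of rounds nor on the size of the pool.

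## 1. Introduction

Sawade et al. (2010) showed how to choose test instances for labeling so that an importance-weighted risk estimate has minimal asymptotic variance. One of their motivating scenarios is a spam filter whose inputs drift, and whose risk must be watched in order to time an update. Their analysis covers one model and one test distribution, whereas this scenario calls for an open-ended series of estimates. Three difficulties arise.

First, labels should be shared between evaluations. The right place to buy a label then depends on distributions and models that have not yet appeared. Topping up the sample to the optimal design of each round can waste a factor of order $\sqrt T$ over $T$ rounds.

Second, importance sampling is only one way to spend labels. A claim of minimal cost should also hold against correlated or adaptive queries and against biased or nonlinear estimators.

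Third, one bad estimate can trigger or suppress an update, so all estimates should be accurate simultaneously. A union bound inflates the error by $\sqrt{\log T}$. This grows without limit even when the risks are so closely related that a fixed number of labels would serve them all.

We compare an online *monitor* with a *clairvoyant* procedure that is shown the whole sequence in advance. Our upper bounds hold for every individual sequence.

| Criterion | Competitor | Price of operating online |
|---|---|---|
| Variance in each round | best importance sampling design | exactly $2$, in labels |
| Error in each round | any clairvoyant procedure | $O(1)$ in error, at equal labels |
| Largest error over all rounds | any clairvoyant procedure | $(\log N)^{1+o(1)}$ in error, at equal labels; the exponent is optimal |

Section 2 defines the problem. Section 3 constructs the monitors, and Section 4 gives the matching lower bound for lifetime error. Section 5 reviews earlier work and Section 6 lists open questions. The longer proofs are in the appendix.

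## 2. Problem Setting

The pool consists of instances $i=1,\dots,m$. Each query of instance $i$ costs one unit and returns an independent label $y\in\{0,1\}$ with unknown mean $\eta_i$. In round $t$, a test distribution $p_t$ on the pool and a model $f_t$ are revealed. For a given loss $\ell$, the target is

$$R_t=\sum_i p_t(i)\big[\eta_i\,\ell(f_t(i),1)+(1-\eta_i)\,\ell(f_t(i),0)\big].$$

A monitor may buy further labels and must then report an estimate $\hat R_t$. It knows neither the later rounds nor their number $T$. The sequence is arbitrary but fixed in advance, and $\eta$ does not change.

Prior knowledge is expressed by intervals $\eta_i\in[c_i-b_i,c_i+b_i]\subseteq[0,1]$ with $b_i>0$. We assume that, for some $\kappa\le1$,

$$\kappa_i:=\frac{b_i^2}{c_i(1-c_i)}\in[\kappa/8,\kappa]\quad\text{for all } i. \tag{1}$$

The choice $c_i=b_i=\frac12$ places no restriction on $\eta$.

Condition (1) also covers a probabilistic model $\hat\eta$ that is trusted up to a fixed Hellinger-type radius, $|\arcsin\sqrt{\eta_i}-\arcsin\sqrt{\hat\eta_i}|\le\varrho\le\pi/2$. To see this, let $\Delta$ and $S$ be the difference and the sum of the endpoint angles of the interval. Then $\sin S\ge\sin\Delta$, and

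$$\kappa_i=\frac{\sin^2\Delta\,\sin^2S}{\sin^2S+\cos^2S\,\sin^2\Delta}\in\big[\tfrac12\sin^2\Delta,\ \sin^2\Delta\big],\qquad \varrho\le\Delta\le\min(2\varrho,\tfrac\pi2).$$

Write $\eta_i=c_i+b_iz_i$ with $z\in Q=[-1,1]^m$. Then $R_t$ is a known constant plus $\langle a_t,z\rangle$, where

$$a_{ti}=p_t(i)\,b_i\,[\ell(f_t(i),1)-\ell(f_t(i),0)].$$

We drop the constant, and set $A_t=\{a_1,\dots,a_t\}$ and $A=A_T$. The *per-round error* and the *lifetime error* of a procedure are

$$\sup_{z\in Q}\max_t\mathbb E|\hat R_t-R_t|\qquad\text{and}\qquad\sup_{z\in Q}\mathbb E\max_t|\hat R_t-R_t|.$$

A clairvoyant procedure knows $A$ and may be randomized, adaptive, biased and nonlinear. For $\varepsilon>0$, let $N(A,\varepsilon)$ be the least integer $n$ such that some clairvoyant procedure has lifetime error at most $\varepsilon$ and, for every $z$, buys at most $n$ labels in expectation. Define $N^\circ(A,\varepsilon)$ in the same way for the per-round error.

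From now on $\pi$ denotes a vector in $\mathbb R^m_{\ge0}$. We write $|\pi|=\sum_i\pi_i$, $\langle u,z\rangle_\pi=\sum_i\pi_iu_iz_i$ and $\|z\|_\pi^2=\langle z,z\rangle_\pi$. The coordinatewise product is $u\circ z$. The symbols $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3. Active Risk Monitoring

All our monitors query each instance a Poisson number of times. To raise the mean, they add independent Poisson queries, so the accumulated sample is again a Poisson sample.

### 3.1. Optimal Sampling Rule

We begin with the criterion of Sawade et al. (2010). Suppose that instance $i$ is queried $\lambda_i$ times on average. The asymptotic variance of their estimator in round $t$ is then $\sum_iv_{ti}/\lambda_i$, where

$$v_{ti}=p_t(i)^2\,\mathbb E[(\ell(f_t(i),y)-R_t)^2\mid i]$$

is evaluated under the model's predictive distribution. We allow arbitrary known $v_{ti}\ge0$, and read $0/0$ as $0$. The task is to choose $\lambda^1\le\lambda^2\le\cdots$ online such that

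$$\sum_iv_{ti}/\lambda^t_i\le\varepsilon^2\quad\text{for every }t. \tag{2}$$

**Algorithm 1** Square-Root Monitoring

1. Set $\lambda^0=0$.
2. In round $t$, set $\lambda^t_i=\sqrt{(\lambda_i^{t-1})^2+\beta_tv_{ti}}$ with the least $\beta_t\ge0$ for which (2) holds.
3. Query each instance $i$ a further $\mathrm{Poisson}(\lambda^t_i-\lambda_i^{t-1})$ times.
4. Report the importance-weighted estimate from all labels, with weights $p_t(i)/\lambda_i^t$.

In the first round, the algorithm samples from the optimal distribution of Sawade et al. Every round requires only a one-dimensional search.

**Theorem 1** (Optimal Sampling Rule). *If a fixed design $\lambda^*$ satisfies all the constraints (2), then Algorithm 1 has $|\lambda^T|\le2|\lambda^*|$. No online rule, deterministic or randomized, guarantees a smaller constant.*

*Proof.* If $\beta_t>0$, then (2) is tight, and so

$$\beta_t\varepsilon^2=\sum_i\frac{(\lambda^t_i)^2-(\lambda_i^{t-1})^2}{\lambda_i^t}\le2\big(|\lambda^t|-|\lambda^{t-1}|\big).$$

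Since $(\lambda_i^T)^2=\sum_t\beta_tv_{ti}$, the Cauchy–Schwarz inequality gives

$$\frac{|\lambda^T|^2}{|\lambda^*|}\le\sum_i\frac{(\lambda_i^T)^2}{\lambda_i^*}\le\varepsilon^2\sum_t\beta_t\le2|\lambda^T|.$$

For the lower bound, let the test distributions be uniform on sets $S_m\supset\dots\supset S_1$, each obtained from the previous one by deleting a uniformly random element. Take a constant loss variance. After scaling, (2) reads $\sum_{i\in S_k}1/\lambda_i\le k^2$. Hence the average of $\lambda$ over $S_k$ is at least $1/k$ in that round. The element deleted next is uniform in $S_k$, so every online rule has expected cost at least $\sum_{k\le m}1/k$.

In hindsight, give the element of $S_k\setminus S_{k-1}$ the value $1/(2k-1)$, where $S_0=\emptyset$. This satisfies all constraints. The ratio of the two costs tends to $2$ as $m\to\infty$. □

Taking the coordinatewise maximum of the single-round optima is much worse. Let $v_t$ equal $1$ on one common instance and $1/T$ on one instance private to round $t$. The maximum costs at least $\sqrt T/\varepsilon^2$, whereas $4/\varepsilon^2$ suffices.

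### 3.2. Per-Round Guarantees

We now turn to finite samples and arbitrary competitors. To *sample at design* $\pi$ means to query each $i$ a $\mathrm{Poisson}(\pi_i/\kappa_i)$ number of times. By (1), this costs at most $8|\pi|/\kappa$ labels on average. The relevant norms are

$$|a|_{\pi,s}=\max\{\langle a,z\rangle:\ z\in Q,\ \|z\|_\pi^2\le s\},\qquad s>0.$$

They decrease in $\pi$ and increase in $s$. For $0<\theta\le1$,

$$|a|_{\theta\pi,s}=|a|_{\pi,s/\theta}\le\theta^{-1/2}|a|_{\pi,s}. \tag{3}$$

**Lemma 1** (Estimating One Risk). *For $a\in\mathbb R^m$ and $H>0$, a sample at design $\pi$ yields a linear estimator $\Lambda(a,H)$ such that, for all $z\in Q$ and $x\ge0$,*

$$\mathbb P\big(|\Lambda(a,H)-\langle a,z\rangle|>(2+x)|a|_{\pi,H}\big)\le2e^{-xH}.$$

The proof is in the appendix.

At any time, many designs are adequate for the past, and the monitor cannot know which of them will remain so. The next lemma avoids choosing among them. The monitor only has to cover most of a suitable mixture of these designs at each instance.

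**Lemma 2** (Consensus Design). *Let $\mathcal G_1\supseteq\mathcal G_2\supseteq\cdots$ be nonempty finite subsets of $\{\delta,2\delta,\dots\}^m$ that are revealed one at a time, and let $0<\alpha<1$. One can choose strictly positive designs $\pi^1\le\pi^2\le\cdots$ online such that, for every $t$:*

1. *$|\pi^t|\le4\alpha^{-2}\min_{\pi\in\mathcal G_t}|\pi|$;*
2. *some random element $\pi$ of $\mathcal G_t$ satisfies $\mathbb P(\pi_i>\pi_i^t)\le\alpha$ for every $i$.*

*Proof.* Let $M\delta$ bound all entries in $\mathcal G_1$. Encode $\pi$ by the array $1_\pi(i,l)=1\{l\delta\le\pi_i\}$, for $l=1,\dots,M$. Its squared Euclidean norm is $|\pi|/\delta$. Let $K_t$ be the closed convex set of arrays that dominate some convex combination of the $1_\pi$ with $\pi\in\mathcal G_t$. Put $x_0=0$, and let $x_t$ be the Euclidean projection of $x_{t-1}$ onto $K_t$.

The array $\max(x_t,x_{t-1})$ lies in $K_t$ and is no farther from $x_{t-1}$ than $x_t$ is. Therefore $x_t\ge x_{t-1}$. If $\pi\in\mathcal G_t$, then $1_\pi$ lies in $K_1,\dots,K_t$, so no projection has increased the distance to it. This gives $\|x_t\|_2\le2\|1_\pi\|_2$.

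Define $\pi_i^t=\delta\cdot\#\{l:x_t(i,l)>\alpha\}$. It is positive because $x_t(i,1)\ge1$, and the first claim follows from the norm bound.

For the second claim, choose a random $\pi\in\mathcal G_t$ with $\mathbb E1_\pi\le x_t$. There is nothing to prove if $\pi_i^t=M\delta$. Otherwise some $l\le\pi_i^t/\delta+1$ has $x_t(i,l)\le\alpha$, and $\pi_i>\pi_i^t$ implies $1_\pi(i,l)=1$. □

**Theorem 2** (Per-Round Monitoring). *There is a monitor that is given only $\varepsilon$ and the intervals and that, on every sequence $A$, buys at most $N^\circ(A,\varepsilon)$ labels in expectation and has per-round error at most $C\varepsilon$.*

The proof is in the appendix.

### 3.3. Lifetime Guarantees

Our main result has no dependence on the horizon.

**Theorem 3** (Lifetime Monitoring). *There is a monitor that is given only $\varepsilon$ and the intervals and that, on every sequence $A$, buys at most $N=N(A,\varepsilon)$ labels in expectation and has lifetime error at most*

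$$\varepsilon\,\ln(N+16)\,\exp\!\Big(C\sqrt{\ln\ln(N+16)}\Big).$$

*Its queries do not depend on the observed labels, and its estimates are affine in those labels.*

Since the monitor does not know $T$, the guarantee holds for every prefix of the sequence.

The obstacle to using Lemma 2 is that an adaptive competitor has no single design. The following notion supplies one.

**Definition.** A design $\pi$ is *$(d,\varepsilon)$-sufficient* for $A$ if there is a Markov kernel $K_z$ that maps $z\in Q$ to a random pair $(D,F)\in Q\times\mathbb R^A$ with the following properties for all $z$:

- (i) the law of $D$ does not depend on $z$, and $\mathbb ED_i\ge d$ for all $i$;
- (ii) $\mathbb E\max_{a\in A}|F_a-\langle a,D\circ z\rangle|\le\varepsilon$;
- (iii) $\mathrm{KL}(K_z\|K_0)\le\|z\|^2_\pi$.

Thus the kernel reports all risks of a slightly masked $z$, while revealing no more information than a sample at design $\pi$ would, up to constants. Sufficiency is preserved when $\pi$ grows or $A$ shrinks.

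**Lemma 3** (Existence of a Sufficient Design). *If $N(A,\varepsilon)\le n$ and $0<\alpha<1$, then some $\pi$ with $|\pi|\le n\kappa/(2\alpha)$ is $(1-\alpha,5\varepsilon)$-sufficient for $A$.*

The proof hides $z$ among random decoys, so that the competitor cannot concentrate its queries on it.

**Lemma 4** (Entropy of the Risks). *Let $j\ge2$ be an integer, and let $\pi>0$ be $(1-2^{-j-1},\varepsilon)$-sufficient for $A$. Then $|a|_{\pi,1}\le64\varepsilon$ for all $a\in A$. Moreover, for $1\le H\le4^{2^{j^2}}$, the set $A$ splits into at most $e^H$ parts of $|\cdot|_{\pi,H}$-diameter at most $C^j\varepsilon$.*

A consensus of sufficient designs is again sufficient. By Lemma 4, the risks seen so far therefore have small covers at every scale. The monitor builds such covers greedily and estimates each new risk along a chain of earlier ones. The chain has $O(\log N)$ links, which accounts for the logarithm. The appendix proves both lemmas and the theorem.

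## 4. Limits of Online Monitoring

No monitor avoids the logarithm, even if it is adaptive and nonlinear.

**Theorem 4** (Price of Foresight). *For every sufficiently large $n$ there are a pool with unrestricted $\eta$, a number $\varepsilon>0$, and a finite set $\mathcal S$ of sequences of zero-one risks with the following properties.*

1. *Every $A\in\mathcal S$ has $N(A,\varepsilon)\le n$.*
2. *Let $1\le K\le\sqrt n$. If a monitor buys at most $Kn$ labels in expectation for all $A\in\mathcal S$ and all $\eta$, then on some $A\in\mathcal S$ its lifetime error is at least*
$$\frac{c\,\varepsilon}{\sqrt K}\cdot\frac{\ln n}{\ln\ln n}.$$

With $K=1$, Theorems 3 and 4 show that the worst-case price of operating online with $n$ labels is $(\log n)^{1+o(1)}$. Theorem 4 also shows that reaching error $O(\varepsilon)$ online can require a factor of order $(\log n/\log\log n)^2$ more labels.

In the construction, the pool has a hidden cluster structure. A clairvoyant procedure labels many instances within a few clusters, and this one sample serves all rounds. A monitor sees only successively finer partitions of the pool, and each refinement separates the instances that it has already labeled. The proof is in the appendix.

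## 5. Related Work

Active risk estimation (Sawade et al., 2010) has been extended by adaptive proposals, surrogates and control variates (Marchant & Rubinstein, 2020; Kossen et al., 2021; Zrnic & Candès, 2024; Ashouritaklimi et al., 2026), and to instances that arrive in a stream (Schmutz et al., 2026). For several targets known in advance, Beh & Morio (2026) characterize optimal importance densities, and Cohen (2015) shares a sample by taking maxima of inclusion probabilities.

Work on monitoring treats sequential detection of harmful shifts (Podkopaev & Ramdas, 2022; Zhang et al., 2026; Cao, 2026), label requests under bounded drift (Ginart et al., 2022), stratified designs (Marsigli & Lopez de Haro, 2026), and certification of model updates (Balachandran, 2026). Several of these papers let the conditional distribution change, which we do not. To our knowledge, none compares a monitor that reuses labels with the best clairvoyant procedure on each sequence.

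Lemma 1 is a Poisson version of the affine estimators of Donoho (1994). Juditsky & Nemirovski (2018) combine such estimators through a union bound, at a cost logarithmic in the number of functionals. On general symmetric convex sets, adaptivity can give polynomial gains (see Krieg et al., 2024). Lemma 3 uses the product structure of $Q$.

Several of our tools have known origins.

- The update in Algorithm 1 and its telescoping bound resemble AdaGrad (Duchi et al., 2011). The lower bound in Theorem 1 uses the extremal case of an inequality of Knopp (1928).
- Lemma 2 is related to chasing nested convex bodies (Bansal et al., 2018), although we pay for the final point and not for the path.
- Hiding one input among others is the idea behind direct-sum arguments in information complexity (Bar-Yossef et al., 2004).
- Lemma 4 uses an information inequality in the style of Russo & Zou (2016), and an $\ell_1$-plus-Gaussian decomposition of the kind studied by Bednorz & Latała (2014). Its iteration over scales is in the spirit of entropy duality (Artstein et al., 2004).
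- The final estimator is an online form of Dudley's chaining (see Ledoux & Talagrand, 1991).
- The clairvoyant procedure in Theorem 4 finds groups of large Fourier coefficients by correlated queries, as do Kushilevitz & Mansour (1993).

## 6. Conclusion

Labels for a whole deployment can be chosen online almost as well as in hindsight. Lack of foresight costs a factor of two in labels under the variance criterion, a constant factor in per-round error, and a factor $(\log N)^{1+o(1)}$ in lifetime error.

Algorithm 1 is simple to implement. Theorems 2 and 3 concern label complexity only: their constants are large, and we do not claim that their monitors are computationally efficient. It remains open to find an efficient lifetime monitor and to determine the $o(1)$ term. Our guarantees also do not cover sequences that react to the monitor's labels or reports.

## Appendix

Let $P_z$ be the law of a procedure's transcript, including its random seed, and let $n_i(z)$ be its expected number of queries to instance $i$. If $z'\in Q/2$, then $\eta_i'(1-\eta_i')\ge c_i(1-c_i)/2$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ therefore give

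$$\mathrm{KL}(P_z\|P_{z'})\le2\kappa\sum_in_i(z)(z_i-z_i')^2\qquad(z\in Q,\ z'\in Q/2). \tag{4}$$

### Proof of Lemma 1

Let $z^*$ attain $|a|_{\pi,H}$. By the Karush–Kuhn–Tucker conditions, there is a $\beta\ge0$ with $\beta\|z^*\|_\pi^2=\beta H$ such that $h=\beta\,\pi\circ z^*$ satisfies $\langle a-h,z^*\rangle=\|a-h\|_1$. Hence

$$|a|_{\pi,H}=\|a-h\|_1+\beta H.$$

For a query of $i$ with label $y$, put $X=z_i^*\kappa_i(y-c_i)/b_i$. Let $\Lambda(a,H)=\beta\sum X$, summed over all queries. Its mean is $\langle h,z\rangle$, so its bias is at most $\|a-h\|_1$.

Since $b_i\le\min(c_i,1-c_i)$, we have $|X|\le1$ and $\mathbb E(y-c_i)^2\le2c_i(1-c_i)$. Thus $\mathbb EX^2\le2\kappa_i(z_i^*)^2$. Using $e^u-1-u\le u^2$ on $[-1,1]$, the compound Poisson formula gives

$$\ln\mathbb E\exp\Big(\pm\big(\textstyle\sum X-\mathbb E\sum X\big)\Big)\le2\|z^*\|_\pi^2\le2H.$$

So $\Lambda$ deviates from its mean by more than $(2+x)\beta H$ with probability at most $2e^{-xH}$. □

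### Proof of Theorem 2

*Epochs.* While $N^\circ(A_t,\varepsilon)=0$, the inputs $z=\pm\operatorname{sign}a_t$ show that $\|a_t\|_1\le\varepsilon$, and the monitor reports $0$. Afterwards, round $t$ belongs to epoch $n$, where $n$ is the least power of two with $n\ge N^\circ(A_t,\varepsilon)$. The monitor restarts in each epoch. If epoch $n$ costs at most $n/4$ labels in expectation, the total is at most $N^\circ(A,\varepsilon)$.

*An adequate design exists.* In epoch $n$, take a clairvoyant procedure for $A_t$ and set $\pi_i=\kappa n_i(0)$. For $z\in Q$ with $\|z\|_\pi\le1$, inequality (4) gives $\mathrm{KL}(P_0\|P_{z/2})\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Adding the errors at $0$ and $z/2$ yields $2\varepsilon\ge\frac12|\langle a,z/2\rangle|$. Hence $|a|_{\pi,1}\le8\varepsilon$ for all $a\in A_t$.

*The monitor.* Put $\delta=n\kappa/m$. Let $\mathcal G_t$ consist of the designs in $\{\delta,2\delta,\dots\}^m$ with $|\pi|\le2n\kappa$ and $\max_{a\in A_t}|a|_{\pi,1}\le8\varepsilon$. These sets are nested, and rounding up shows that they are nonempty. Lemma 2 with $\alpha=\frac12$ gives $|\pi^t|\le32n\kappa$ and a random $\pi\in\mathcal G_t$ with $d_i=\mathbb P(\pi_i\le\pi_i^t)\ge\frac12$.

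For $z\in Q$ define $z_i^\pi=z_i1\{\pi_i\le\pi_i^t\}/(2d_i)$. Then $z^\pi\in Q$, $\|z^\pi\|_\pi\le\|z\|_{\pi^t}$ and $z=2\mathbb Ez^\pi$. It follows that $|a_t|_{\pi^t,1}\le16\varepsilon$.

The monitor samples at design $2^{-10}\pi^t$, which costs at most $n/4$ labels, and reports $\Lambda(a_t,1)$. By (3) and Lemma 1, its expected error is at most $C\varepsilon$. □

### Proof of Lemma 3

Fix a clairvoyant procedure with budget $n$ and lifetime error at most $\varepsilon$. Choose a finite grid in $Q$ so fine that rounding $z$ toward zero, to a grid point $\tilde z$, gives $\sum_i|a_i||z_i-\tilde z_i|\le\varepsilon$ for all $a\in A$. Let $Z$ be the set of nonzero grid points.

*Decoys.* Consider the compact polytope

$$\mathcal N=\Big\{\nu\in\mathbb R^Z_{\ge0}:\ \sum_{z\in Z}\nu_zz_i^2\le\alpha\text{ for all }i\Big\}.$$

Given $\nu\in\mathcal N$, draw for each $z\in Z$ independently $\mathrm{Poisson}(\nu_z)$ copies of $z$ and $\mathrm{Poisson}(\nu_z)$ copies of $-z$. These vectors are the decoys. With $\iota=\sqrt{-1}$, define

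$$w(u)=\tfrac12\big(1+\sqrt{1-u^2}+\iota u\big),\qquad W_i=\prod_{\text{decoys }v}w(v_i).$$

We have $|w|^2=\operatorname{Re}w\le1$, and hence $|1-w|^2=1-|w|^2$. Also,

$$\mathbb EW_i=\exp\Big(-\sum_z\nu_z\big(1-\sqrt{1-z_i^2}\big)\Big)\ge1-\alpha. \tag{5}$$

Let $W^{-v}$ be the product with the decoy $v$ omitted. For every realization,

$$\sum_v|W_i-W_i^{-v}|^2=\sum_v\big(1-|w(v_i)|^2\big)\prod_{v'\ne v}|w(v_i')|^2\le1, \tag{6}$$

because the middle expression is the probability that exactly one of a family of independent events occurs.

*Information per decoy.* Write $P[W]$ for the transcript law at the input $\frac12\operatorname{Im}W\in Q/2$. Applying $w$ coordinatewise, put

$$\gamma_z(\nu)=\sum_\pm\mathbb E\,\mathrm{KL}\big(P[W\circ w(\pm z)]\,\big\|\,P[W]\big).$$

By (4), the integrand is bounded, so $\gamma$ is continuous in $\nu$. A Poisson variable $X$ with mean $\mu$ satisfies $\mathbb E[Xg(X-1)]=\mu\,\mathbb Eg(X)$. Applying this to each count, and then using (4) and (6), we obtain

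$$\sum_z\nu_z\gamma_z(\nu)=\mathbb E\sum_v\mathrm{KL}\big(P[W]\,\|\,P[W^{-v}]\big)\le\frac{n\kappa}2. \tag{7}$$

*Choice of the design.* By Brouwer's theorem, the map that sends $\nu$ to the Euclidean projection of $\nu+\gamma(\nu)$ onto $\mathcal N$ has a fixed point. Fix such a $\nu$. It maximizes the linear function $\nu'\mapsto\langle\gamma(\nu),\nu'\rangle$ over $\mathcal N$, and the maximum is at most $n\kappa/2$ by (7). Linear programming duality gives $\pi\ge0$ with

$$\alpha|\pi|\le n\kappa/2,\qquad\gamma_z(\nu)\le\|z\|_\pi^2\quad\text{for all }z\in Z.$$

*The kernel.* Given $z$, draw $W$. Run the procedure independently at the two inputs $z^\pm=\frac12\operatorname{Im}(W\circ w(\pm\tilde z))$, obtaining estimates $F^\pm$. Output

$$D=\operatorname{Re}W,\qquad F=2(F^+-F^-).$$

Property (i) is (5). Since $2(z^+-z^-)=D\circ\tilde z$, the error in (ii) is at most $4\varepsilon+\varepsilon$. At $z=0$, both runs have conditional law $P[W]$. Data processing therefore gives $\mathrm{KL}(K_z\|K_0)\le\gamma_{\tilde z}(\nu)\le\|z\|_\pi^2$ if $\tilde z\ne0$, and the divergence is zero if $\tilde z=0$. □

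### Proof of Lemma 4

Put $k=2^j$ and $d=1-1/(2k)\ge\frac78$, and abbreviate $|\cdot|_s=|\cdot|_{\pi,s}$. We may assume $\mathbb ED_i=d$ for all $i$. Indeed, multiplying both the $i$-th input coordinate and $D_i$ by $d/\mathbb ED_i\le1$ preserves (i)–(iii).

*Step 1: the smallest scale.* Let $z$ attain $|a|_1=:u$, with $a_iz_i\ge0$ for all $i$, and suppose $u>64\varepsilon$. The variable $\langle a,D\circ z/4\rangle$ is at most $u/4$ and has mean at least $\frac78\cdot u/4$. So it is at least $u/8$ with probability at least $\frac34$.

By (ii) and Markov's inequality, the event $\{F_a>u/16\}$ has probability at least $\frac12$ under $K_{z/4}$ and at most $\frac14$ under $K_0$. But (iii) and Pinsker's inequality bound the total variation distance by $\sqrt{1/32}<\frac14$. This contradiction proves the first claim.

*Step 2: contraction.* Call a random vector $Y$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,Y\rangle_\pi}\le e^{\sigma^2\|u\|_\pi^2/2}$ for all $u\in\mathbb R^m$. For any random variable $U$, the conditional mean $M=\mathbb E[Y\mid U]$ then satisfies

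$$\mathbb E\|M\|_\pi^2\le2\sigma^2I(Y;U). \tag{8}$$

This follows from the Donsker–Varadhan inequality applied to $\langle M,Y\rangle_\pi/\sigma^2-\|M\|_\pi^2/(2\sigma^2)$. Under the joint law, this function has mean $\mathbb E\|M\|_\pi^2/(2\sigma^2)$. Under the product of the marginals, its exponential has mean at most one.

Let $Y\in Q$ be $\sigma$-sub-Gaussian. Draw $U=(D,F)$ from $K_Y$, and set

$$Y'=\mathbb E[D\circ Y\mid U]=D\circ M\in Q.$$

By (i), $D$ is independent of $Y$. Hence $D\circ Y$ is $\sigma$-sub-Gaussian, and so is $Y'$ by Jensen's inequality. By (iii), $I(Y;U)\le\mathbb E\|Y\|_\pi^2$. Together with (8), this gives

$$\mathbb E\|Y'\|_\pi^2\le2\sigma^2\,\mathbb E\|Y\|_\pi^2. \tag{9}$$

Now let $B\subseteq A-a_0$ for some $a_0\in A$, and write $\|y\|_B=\max_{a\in B}|\langle a,y\rangle|$. Differences of coordinates of $F$ estimate $\langle a,D\circ Y\rangle$ for $a\in B$ with expected maximal error at most $2\varepsilon$. By the conditional Jensen inequality, the same bound holds with $Y'$ in place of $D\circ Y$. Since $\mathbb E[D\circ Y\mid Y]=dY$, we conclude that

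$$d\,\mathbb E\|Y\|_B\le\mathbb E\|D\circ Y\|_B\le4\varepsilon+\mathbb E\|Y'\|_B. \tag{10}$$

*Step 3: a separated set yields a large sub-Gaussian vector.* Suppose that $B$ has between $e^{H/2}$ and $e^H$ elements, which are pairwise more than $r$ apart in $|\cdot|_s$. Put $\sigma^2=s/H$. Let $\xi$ have independent centered Gaussian coordinates with variances $\sigma^2/\pi_i$, so that $\xi$ is $\sigma$-sub-Gaussian. Define

$$\Gamma=\inf_{(h_a)_{a\in B}}\Big\{\max_{a\in B}\|a-h_a\|_1+\mathbb E\max_{a\in B}\langle h_a,\xi\rangle\Big\}.$$

Both terms are nonnegative. If the first is at most $r/4$, then the $h_a$ are $r/2$-separated in $|\cdot|_s$, because $|\cdot|_s\le\|\cdot\|_1$. Since $|h|_s^2\le s\sum_ih_i^2/\pi_i$, the variables $\langle h_a,\xi\rangle$ are then $r/(2\sqrt H)$-separated in $L^2$.

Sudakov's inequality states that $J$ centered jointly Gaussian variables at pairwise $L^2$-distance at least $u$ have expected maximum at least $cu\sqrt{\ln J}$ (Ledoux & Talagrand, 1991, Chapter 3). Consequently $\Gamma\ge cr$.

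We next dualize $\Gamma$. Its first term is the maximum of $\sum_a\langle a-h_a,g_a\rangle$ over probability vectors $\omega$ on $B$ and vectors $g_a\in\omega_aQ$. Its second term is the maximum of $\sum_a\langle h_a,\mathbb E[\chi_a(\xi)\xi]\rangle$ over measurable maps $\chi$ into the probability vectors on $B$. The attainable arrays $(\mathbb E[\chi_a(\xi)\xi])_a$ form a compact convex set, by weak-$*$ compactness. The minimax theorem therefore provides $\omega$, $g$ and $\chi$ with

$$g_a=\mathbb E[\chi_a(\xi)\xi]\in\omega_aQ,\qquad\sum_a\langle a,g_a\rangle=\Gamma.$$

Draw $V\in B$ with $\mathbb P(V=a\mid\xi)=(\chi_a(\xi)+\omega_a)/2$, and set $Y_0=\mathbb E[\xi\mid V]$. We have $\mathbb E[\xi1\{V=a\}]=g_a/2$ and $\mathbb P(V=a)\ge\omega_a/2$, so $Y_0\in Q$. The vector $Y_0$ is $\sigma$-sub-Gaussian. Using (8) and $I(\xi;V)\le H$,

$$\mathbb E\|Y_0\|_B\ge\Gamma/2\ge cr,\qquad\mathbb E\|Y_0\|_\pi^2\le2s.$$

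Apply Step 2 to $Y_0$ a total of $k$ times. Put $\tau=2s/H$ and $s'=2s\tau^k$. By (9), the resulting vector satisfies $\mathbb E\|Y_k\|_\pi^2\le s'$. For $y\in Q$ we have $|\langle a,y\rangle|\le|a|_{s'}\max(1,\|y\|_\pi/\sqrt{s'})$, and so $\mathbb E\|Y_k\|_B\le2\max_{a\in B}|a|_{s'}$. Since $d^k\ge\frac12$, inequality (10) gives

$$r\le C\big(k\varepsilon+\max_{a\in B}|a|_{s'}\big). \tag{11}$$

*Step 4: recursion.* Let $e(H,s)$ be the least $u$ such that $A$ splits into at most $e^H$ parts of $|\cdot|_s$-diameter at most $u$. Step 1 gives $e(H,s)\le128\varepsilon$ whenever $s\le1$.

Suppose that $s>1$ and $\tau=2s/H\le\frac14$. Take a partition that attains $e(H/2,s')$. If one part contains $\lfloor e^{H/2}\rfloor+1\le e^H$ points that are pairwise more than $r$ apart in $|\cdot|_s$, translate them by one of their members and apply (11). This shows $r\le C(k\varepsilon+e(H/2,s'))$. For larger $r$, a maximal separated set splits each part into at most $e^{H/2}$ pieces of diameter at most $2r$. Hence

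$$e(H,s)\le C\big(k\varepsilon+e(H/2,s')\big).$$

The new ratio is $\tau'=2s'/(H/2)=4\tau^{k+1}\le\tau^k$.

Start from $s=H/8$, and iterate until $s\le1$. This takes at most $j$ steps, because after $j$ steps we would have $s\le H\cdot4^{-k^j}\le1$. Since $k=2^j$, we obtain $e(H,H/8)\le C^j\varepsilon$. By (3), the same bound holds for $e(H,H)$. □

### Proof of Theorem 3

Use epochs as in the proof of Theorem 2, with $N$ in place of $N^\circ$. In epoch $n$, let $j\ge2$ be the least integer with $4^{2^{j^2}}\ge2n$. Then $j\le C\sqrt{\ln\ln(n+16)}$. Put $\alpha=2^{-j-2}$ and $\delta=n\kappa/m$.

*Designs.* Let $\mathcal G_t$ consist of the designs in $\{\delta,2\delta,\dots\}^m$ that have $|\pi|\le n\kappa/\alpha$ and are $(1-\alpha,5\varepsilon)$-sufficient for $A_t$. These sets are nested. They are nonempty by Lemma 3 and rounding up. Lemma 2 gives nondecreasing designs with $|\pi^t|\le4n\kappa/\alpha^3$.

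Each $\pi^t$ is $(1-2\alpha,5\varepsilon)$-sufficient for $A_t$. To see this, draw the random $\pi\in\mathcal G_t$ of Lemma 2 and put $E_i=1\{\pi_i\le\pi_i^t\}$. Apply the kernel of $\pi$ to $E\circ z$, and output $(E\circ D,F)$. Then $\mathbb E[E_iD_i]\ge(1-\alpha)^2$, which gives (i). Property (ii) is inherited. Property (iii) follows from convexity of the divergence and $\|E\circ z\|_\pi\le\|z\|_{\pi^t}$.

*Phases.* Put $\rho^t=\alpha^3\pi^t/128$, so that $|\rho^t|\le n\kappa/32$. At the start of a phase, the monitor raises its sample to the current design $\rho=\rho^t$. It starts a new phase as soon as $|\rho^t|>|\rho|+1$. An epoch thus has at most $n+1$ phases and costs at most $n/4$ labels in expectation.

Within a phase, $\|z\|^2_{\rho^t}\le\|z\|_\rho^2+1$ on $Q$. Hence $|\cdot|_{\rho,H}\le\sqrt2\,|\cdot|_{\rho^t,H}$ for $H\ge1$. By Lemma 4 and (3), there is a radius $r=C^j\varepsilon$ with the following two properties in every round $t$ of the phase:

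- $|a|_{\rho,1}\le r$ for all $a\in A_t$;
- for $1\le H\le2n$, the set $A_t$ splits into at most $e^H$ parts of $|\cdot|_{\rho,H}$-diameter at most $r$.

*Estimates.* Put $H_l=2^{l+1}\ln(n+1)$, and let $L\ge0$ be least with $H_L\ge n$. Then $1\le H_0\le H_L\le2n$. Also $|\cdot|_{\rho,H_L}=\|\cdot\|_1$, because $|\rho|\le n$.

For each level $l\le L$, the monitor keeps a list, which it empties at the start of each phase. When $a_t$ arrives, let $a^{(l)}$ be the first member of list $l$ within distance $r$ of $a_t$ in $|\cdot|_{\rho,H_l}$. If there is none, append $a_t$ and set $a^{(l)}=a_t$. The members of a list are pairwise more than $r$ apart, so list $l$ has at most $e^{H_l}$ members. The monitor reports

$$\hat R_t=\Lambda(a^{(0)},H_0)+\sum_{l=1}^L\Lambda\big(a^{(l)}-a^{(l-1)},H_l\big).$$

*Error.* By (3) and the triangle inequality,

$$|a^{(0)}|_{\rho,H_0}\le r\sqrt{H_0},\qquad|a^{(l)}-a^{(l-1)}|_{\rho,H_l}\le3r,\qquad\|a_t-a^{(L)}\|_1\le r.$$

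The designs and lists are deterministic functions of the sequence. In each phase, at most $e^{2H_l}$ distinct estimators occur at level $l$. Apply Lemma 1 to all of them with $x=3+u$, where $u\ge0$. The probability that any of these bounds fails in the epoch is at most

$$2(n+1)\sum_{l\ge0}e^{-(1+u)H_l}\le\frac{4e^{-u}}{n+1}.$$

If none fails, every estimate in the epoch has error at most

$$r+(5+u)\big(\sqrt{H_0}+3L\big)r\le C(1+u)\,r\ln(n+16).$$

The failure probabilities sum to at most $8e^{-u}$ over the epochs $n=1,2,4,\dots$, and all epochs have $n<2N$. Integrating over $u$ completes the proof. □

### Proof of Theorem 4

Take $c_i=b_i=\frac12$ and encode labels as signs, so that a label of instance $i$ has mean $z_i$. Put

$$L=\Big\lfloor\frac{\ln n}{20\ln\ln n}\Big\rfloor,\qquad s_k=n^{-1/5}(\ln n)^{2k},\qquad H_k=ns_k^2\qquad(0\le k\le L).$$

Then $s_L\le n^{-1/10}$.

*The sequences.* Take $n^2$ rooted trees of depth $L$, in which every node at depth $k-1$ has $\lceil e^{H_k}\rceil$ children. For large $n$, the forest has at most $e^{2H_k}$ nodes at depth $k$.

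A *feature vector* $(\varphi,\psi)$ assigns two signs $\varphi_v,\psi_v$ to every node $v$. We give the feature vectors the uniform distribution. For a node $v$ with parent $u$, put $\chi_v=\varphi_v\psi_u$. The $\chi_v$ are independent uniform signs. For a root-to-leaf path $P=(v_0,\dots,v_L)$, put

$$g_P=\sum_{k=1}^L\chi_{v_k}/s_k.$$

The number $\bar g=\mathbb E|g_P|$ is the same for all paths. Set $\varepsilon=4/\bar g$.

Give each of the $m$ pool instances an independent uniform feature vector. The sequence has $n^2$ blocks, and block $j$ has one round for every path $P$ in tree $j$. In that round, the test distribution is proportional to $|g_P|$, and the classifier predicts label $0$ exactly where $g_P>0$. The zero-one risk then corresponds to the vector with entries $a_{P,i}=g_P(i)/(2\sum_{i'}|g_P(i')|)$.

We multiply all targets and estimates by $2\bar g$, so that $\varepsilon$ becomes $8$. Let $\bar z(\varphi,\psi)$ be the average of $z$ over the instances with feature vector $(\varphi,\psi)$. Call a feature assignment *typical* if every feature vector occurs with a frequency within a factor $1\pm m^{-1/4}$ of its probability.

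We choose $m$ last, and very large. As $m\to\infty$, the assignment is typical with probability tending to one. For typical assignments, the scaled targets are $\mathbb E[g_P\bar z]+o(1)$, uniformly in $P$ and $z$. Let $\mathcal S$ consist of the sequences of all typical assignments.

*The clairvoyant procedure.* By querying a uniformly random instance with a given feature vector, the procedure obtains a sign with mean $\bar z(\varphi,\psi)$. For a node $u$, define

$$z_\varphi(u)=\mathbb E_\psi[\psi_u\bar z(\varphi,\psi)],\qquad e(u)=\mathbb E_\varphi|z_\varphi(u)|.$$

Bessel's inequality gives $\sum_uz_\varphi(u)^2\le1$, and hence $\sum_ue(u)^2\le1$. Every child $v$ of $u$ satisfies $|\mathbb E[\chi_v\bar z]|\le e(u)$.

In a first stage, draw $M=\lfloor\sqrt{n/2}\rfloor$ independent values of $\varphi$, and for each of them query $M$ independent values of $\psi$. Let $\bar e(u)$ be the average of $|z_\varphi(u)|$ over the drawn $\varphi$, so that $\sum_u\bar e(u)^2\le1$. Let $\hat e(u)$ be the same average with each $z_\varphi(u)$ replaced by its empirical estimate.

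Given the drawn $\varphi$, the mean of $\hat e(u)$ is within $M^{-1/2}\le s_0$ of $\bar e(u)$. By the bounded differences inequality, $\hat e(u)$ deviates from this mean by more than $x$ with probability at most $2e^{-nx^2/6}$. Moreover, at most $s_0^{-2}\le n$ nodes have $e(u)\ge s_0$, and Hoeffding's inequality gives $\mathbb P(\bar e(u)<e(u)-s_0)\le e^{-2Ms_0^2}$ for each of them. So, with probability $1-o(1/n)$, every node $u$ at every depth $k$ satisfies

$$|\hat e(u)-\bar e(u)|\le6s_k,\qquad e(u)\le\bar e(u)+s_0.$$

Mark each node at depth $k$ with $\hat e(u)\ge7s_k$, together with its ancestors. On the event above, a node that passes this test has $\bar e(u)\ge s_0$, so at most $n(L+1)$ nodes are marked. An unmarked node at depth $k$ has $e(u)\le14s_k$.

In a second stage, query $\lfloor n/2\rfloor$ independent uniform feature vectors, and form empirical estimates of all coefficients $\mathbb E[\chi_v\bar z]$. By Hoeffding's inequality, with probability $1-o(1/n)$ the errors are at most $5s_k$ at all nodes of depth $k$ and at most $s_0$ at all marked nodes. Use the empirical estimate if the parent of $v$ is marked, and use zero otherwise. Estimate $\mathbb E[g_P\bar z]$ by summing along the path with weights $1/s_k$.

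The marked nodes form an initial segment of each path. The contributions to the error are as follows.

- A marked node contributes at most $s_0/s_k\le(\ln n)^{-2}$.
- At most one node is unmarked and has a marked parent. It contributes at most $5$.
- Every other node contributes at most $14s_{k-1}/s_k=14(\ln n)^{-2}$.

Thus the error is at most $6$ on all paths simultaneously. On the failure event it is at most $\sum_k2/s_k\le n$. For large $n$ and $m$, the scaled lifetime error is at most $8$. This proves the first claim.

*The monitor.* Put $\gamma=1/(10\sqrt K)$ and $n'=\lceil20Kn\rceil$. Suppose that a monitor respects the budget and has scaled lifetime error at most $\gamma L/40$ on all of $\mathcal S$.

Draw the features, a uniform block index $j$, and a uniform path $P$ in tree $j$. Given these, draw the values $z_i\in\{-1,1\}$ independently. Under the *null*, they have mean zero. Under the *alternative*, their means are given by

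$$\mu_P=\gamma\sum_{k=1}^Ls_k\chi_{v_k}\in[-1,1].$$

Labels are deterministic given $z$, so repeated queries reveal nothing new. With probability tending to one as $m\to\infty$, all scaled targets are $o(1)$ under the null, and the target of $P$ is $\gamma L+o(1)$ under the alternative.

Let $\mathcal E$ be the event that the monitor makes at most $n'$ queries before block $j$, makes none during block $j$, and reports only scaled estimates below $\gamma L/2$ in block $j$.

Under the null, Markov's inequality shows that the total number of queries exceeds $n'$ with probability at most $\frac1{20}+o(1)$. It also shows that some estimate reaches $\gamma L/2$ with probability at most $\frac1{10}+o(1)$. The index $j$ is independent of the run, and $n'$ queries touch at most $n'$ of the $n^2$ blocks. Hence $\mathcal E$ has null probability at least $\frac34$.

The event $\mathcal E$ is determined by the following record: the index $j$, the monitor's seed, the features of all instances, and the labels of the first $n'$ distinct instances queried before block $j$. If there are fewer than $n'$ such instances, pad the list with other instances in a fixed order. The likelihood ratio of this record is

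$$\mathbb E_P\prod_{l=1}^{n'}\big(1+y_l\,\mu_P(i_l)\big).$$

Under the null, the instances $i_l$ are chosen independently of the features belonging to tree $j$. Those features and the labels $y_l$ are therefore independent and uniform. So the second moment of the likelihood ratio is $\mathbb E_{P,P'}(1+\mathbb E[\mu_P\mu_{P'}])^{n'}$, for independent paths $P$ and $P'$.

The two paths share exactly $k\ge1$ non-root nodes with probability at most $e^{-H_k}$, and in that case $\mathbb E[\mu_P\mu_{P'}]\le2\gamma^2s_k^2$. If they share only the root, this inner product is zero. Since $2\gamma^2n'\le n/2$, the second moment is at most

$$1+\sum_{k=1}^Le^{-H_k/2}=1+o(1).$$

The two laws of the record are thus at total variation distance $o(1)$, and $\mathcal E$ has probability at least $\frac34-o(1)$ under the alternative. On $\mathcal E$, apart from an event of probability $o(1)$, the error in the round of $P$ exceeds $\gamma L/4$. By the assumed error bound, this has probability at most $\frac1{10}+o(1)$, a contradiction.

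The scaled lifetime error therefore exceeds $\gamma L/40$ on some sequence in $\mathcal S$. In the original units, this is $\varepsilon L/(3200\sqrt K)$. □
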